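# Girth and burn-in for random colouring with fewer colours than the maximum degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dyer and Frieze showed that, on graphs of large girth and large maximum degree $\Delta$, a short burn-in of the Glauber dynamics leaves at least about $qe^{-\Delta/q}$ of the $q$ colours available at every vertex. We ask how much girth this needs when $q\le\Delta$. For one sweep of the uncoloured graph in a fixed order, the answer is five. With girth five the estimate holds in every order, provided $q\ge(1+\epsilon)\Delta/\ln\ln\Delta$ and $qe^{-\Delta/q}\ge c\ln n$. On some triangle-free graphs, however, a sweep leaves a vertex with no available colour even though $q\ge\Delta/7$. If the dynamics may uncolour vertices and runs for polynomially many steps, girth can be replaced by a local occupancy inequality, and the start can be arbitrary. This gives polynomial time colouring algorithms, for example with $4\Delta\sqrt{\ln\omega/\ln\Delta}$ colours for graphs with clique number $\omega$ and large $\Delta$.

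## 1 Introduction

The *burn-in* method of Dyer and Frieze [10] shows that the Glauber dynamics on $q$-colourings acquires useful local properties well before it is known to have mixed. Its central estimate is that each vertex soon has at least about $qe^{-\Delta/q}$ available colours. They observe that this is easy for a triangle-free graph if the neighbours of a vertex choose their colours at the same moment. Their girth assumption is there because the choices are made one after another. Hayes [12] reduced the girth to five, and Jain, Mizgerd and Vigoda [15] treated the Metropolis chain. Hayes and Vigoda [13] handled triangle-free graphs by working at equilibrium instead.

All this work has $q>\Delta$, and rapid mixing has now been announced for all $q\ge\Delta+2$ [24]. For even $q$ with $4\le q<\Delta$, approximate counting is NP-hard even on triangle-free graphs [11]. Yet $qe^{-\Delta/q}$ remains large until $q$ is about $\Delta/\ln\Delta$. In this paper we ask whether the burn-in survives in that range, and whether short circuits can really defeat it.

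Let $G=(V,E)$ have $n$ vertices and maximum degree $\Delta$, let $\mathcal N(v)$ be the neighbourhood of $v$, and let $Q=[q]$ with $q\le\Delta$. A *state* is a proper colouring of some of the vertices, the others being *blank*. A colour is *available* at $v$ if it is unused on $\mathcal N(v)$, and $D_v$ is the number of such colours. A *visit* to $v$, with parameter $\lambda$, gives $v$ each available colour with probability $\lambda/(1+\lambda D_v)$ and otherwise makes it blank. The case $\lambda=\infty$ is the heat bath rule of [10], where we leave $v$ blank only if $D_v=0$. A *sweep* visits every vertex once, in an order fixed in advance. We prove

**Theorem 1.1** *Make one sweep, starting with all vertices blank.*

*(a) Let $\lambda=\infty$ and $0<\epsilon<1$. There is a constant $c(\epsilon)$ such that the following holds. Suppose that $G$ has girth at least five, $q\ge(1+\epsilon)\Delta/\ln\ln\Delta$ and $qe^{-\Delta/q}\ge c\ln n$. Then for every order, with probability at least $1-1/n$, every vertex has $D_v\ge(1-\epsilon)qe^{-\Delta/q}$ throughout the sweep.*

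*(b) For every large enough $q$ there are a triangle-free graph, with $\Delta\le7q$ and $n=O(q\ln^2q)$, and an order with the following property. For every $\lambda\in[q^{-1/2},\infty]$, the last vertex has no available colour with probability at least $1-3/q$.*

Thus, at large degree, random greedy colouring in a worst-case order needs $o(\Delta)$ colours at girth five, and can fail with $\Omega(\Delta)$ at girth four. Kim's semi-random method [16] uses fewer colours than (a), but controls the order. On-line lower bounds such as [8] let the adversary see the colours, whereas the graph in (b) is fixed beforehand.

Our second result is that the failure in (b) is transient. With $\lambda=\infty$ there can be frozen states, so we now take $\lambda\le1$. For $F\subseteq V$ let $Z_F=\sum_S\lambda^{|S|}$, summed over the independent sets $S\subseteq F$. The *hard-core law* on $F$ gives $S$ probability $\lambda^{|S|}/Z_F$. Let $M_F$ be the mean of $|S|$ under this law. In place of girth we assume that, for some $a\ge1$, $b>0$ and $R\ge0$,

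$$\frac{a}{Z_F}\,\mathbf 1[|F|\le R]+bM_F\ \ge\ 1\qquad(v\in V,\ F\subseteq\mathcal N(v)).\tag{1}$$

This is a form of the *local occupancy* condition of Davies, Kang, Pirot and Sereni [5]. For $0<\epsilon<1$ put

$$\Theta=\frac{(1-\epsilon)q-b\Delta}{a},\qquad r(N)=R+72\epsilon^{-1}\ln^2N.$$

**Theorem 1.2** *Suppose that (1) holds with $1/n\le\lambda\le1$, that $n$ exceeds an absolute constant, and that $t\ge n^{61}$. Starting from any state, make either $t$ visits to uniformly random vertices, or a number of sweeps chosen uniformly from $\{0,\dots,t-1\}$. Then, with probability at least $1-8/n$, every vertex has $D_v\ge\Theta-4\epsilon^{-1}\ln n$.*

For triangle-free graphs we may take $\lambda=\epsilon$ and $\Theta=(1-\epsilon)q\exp(-\Delta/((1-\epsilon)^2q))$, which restores the estimate of [10]. We have not tried to reduce the exponent 61, and we do not claim that the chain has mixed.

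Liu, Mohanty, Raghavendra, Rajaraman and Wu [17] introduced the principle that a slowly mixing chain soon becomes *locally stationary*, and used it to find independent sets in triangle-free graphs. Davies and Tan [7] use local occupancy to show that Glauber dynamics finds large independent sets in further classes of graphs. For colouring we need a tail bound at every vertex, and we must obtain it with no information about mixing inside a neighbourhood.

**Finding Colourings:** Building on Molloy [19], it is shown in [5] that local occupancy gives a colouring with $b\Delta$ colours plus a term that is usually of lower order. The algorithm in [6] additionally requires a sampler for the hard-core model on neighbourhoods, and may in general take time exponential in $\Delta$. A burn-in can replace the sampler.

**Theorem 1.3** *Suppose that (1) holds with $\lambda\le1$, and that $\Delta$ exceeds an absolute constant.*

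*(a) If $\lambda\ge\Delta^{-2}$ and $\Theta\ge11r(\Delta^2)$, a randomized algorithm finds a proper $q$-colouring of $G$ in expected time $n\Delta^{O(1)}$.*

*(b) Suppose $\lambda\ge1/n$ and $\Theta\ge11r(n)$. Run the dynamics of Theorem 1.2, and then give each blank vertex in turn a uniformly random available colour. This colours all of $G$ with probability at least $1-9/n$.*

**Corollary 1.4** *For large enough $\Delta$, a proper $q$-colouring can be found in expected time $n\Delta^{O(1)}$ in each of the following cases.*

*(i) Every edge lies in fewer than $d$ triangles, $\Delta/d$ is large enough in terms of $\epsilon$, and $q\ge(1+\epsilon)\Delta/\ln(\Delta/d)$.*

*(ii) Every neighbourhood induces a $\chi$-colourable graph, and $q\ge4\Delta\ln(4\chi)/\ln\Delta$.*

*(iii) $G$ has clique number $\omega$, and $q\ge4\Delta\sqrt{\ln\omega/\ln\Delta}$.*

The colourings in (i) were known to exist [14]. So, up to the constants, were those in (ii), by a theorem of Johansson (see [3]), and those in (iii), by Bonamy, Kelly, Nelson and Postle [4]. For fixed $\omega$ the better bound $O_\omega(\Delta/\ln\Delta)$ appears in [21]. We know of no earlier algorithm for (iii), with $\omega$ unrestricted, that is polynomial in both $n$ and $\Delta$. In (ii) the algorithm is not given the colourings of the neighbourhoods.

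## 2 Basic Model

We need the experiment of [10] with unequal probabilities.

**Experiment**

Choose at most $\Delta$ colours independently, the $i$th from a distribution $p_i$ on $Q$. Suppose that $p_i(c)\le p<1$ for all $i$ and $c$. Let $D$ be the number of colours never chosen.

**Lemma 2.1** *We have $\mathbf E[D]\ge q\exp(-\Delta/((1-p)q))$. Also, for $0<\delta<1$,*
$$\Pr(D<(1-\delta)\mathbf E[D])\le e^{-\delta^2\mathbf E[D]/2}.$$

**Proof:** Since $1-z\ge e^{-z/(1-p)}$ on $[0,p]$, convexity gives

$$\mathbf E[D]=\sum_c\prod_i(1-p_i(c))\ge\sum_c\exp\Big(-\frac{\sum_ip_i(c)}{1-p}\Big)\ge q\exp\Big(-\frac{\Delta}{(1-p)q}\Big).$$

When independent balls are thrown into bins, with any distributions, the indicators of the empty bins are negatively associated. Their sum therefore obeys the Chernoff bound [9]. □

## 3 One sweep with girth five

We prove Theorem 1.1(a). In a fixed order a disagreement can cross the whole graph during one sweep, so we cannot confine it to a tree as in [10]. Instead we condition on every colour chosen outside $\mathcal N(v)$, including those chosen later than the colours inside.

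Put $\Theta_0=qe^{-\Delta/q}$ and $\ell=(1-\epsilon)\Theta_0$. Taking $c$ large makes $\Delta$ large. Since $\Delta/q\le(\ln\ln\Delta)/(1+\epsilon)$, we have

$$\Delta/\ell=o(\ln\Delta).\tag{2}$$

Let $V_t$ be the set of the first $t$ vertices, and $X_t$ the state after they have been visited. Let $\mathcal B_{v,t}$ be the event that $X_t$ colours all of $V_t$, that $D_w(X_t)\ge\ell-1$ for all $w$, and that $D_v(X_t)<\ell$. A visit lowers each $D_w$ by at most one. So if the conclusion ever fails, some $\mathcal B_{v,t}$ occurs at the first failure.

**Lemma 3.1** $\Pr(\mathcal B_{v,t})\le q\exp(-\epsilon^2\Theta_0/16)$.

**Proof:** For a proper colouring $x$ of $V_t$, let $D^-_w(x)\ge1$ be the number of colours unused on the neighbours of $w$ that precede it. Then

$$\Pr(X_t=x)=\prod_{w\in V_t}\frac1{D^-_w(x)}.\tag{3}$$

Let $A=\mathcal N(v)\cap V_t$. Fix a colouring $y$ of $V_t\setminus A$ that has an extension in $\mathcal B_{v,t}$. For $u\in A$, let $S_u$ be the set of colours that $y$ does not use on $\mathcal N(u)$, so $|S_u|\ge\ell-1$. As $A$ is independent, the proper extensions of $y$ correspond to the elements of $\prod_{u\in A}S_u$.

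Every $w\ne v$ has at most one neighbour in $A$, because there is no circuit of length four. So, on these extensions, $D_w^-$ depends on at most one coordinate. It takes at most two values, which are consecutive and at least $\ell-2$. Grouping the factors in (3) by coordinate gives

$$\Pr(X_t=x)=\frac{\kappa(y)}{D^-_v(x)}\prod_{u\in A}p_u(x(u)),$$

where we read $D_v^-=1$ if $v\notin V_t$. Here $p_u$ is a probability distribution on $S_u$ whose values differ by a factor of at most $(1+1/(\ell-2))^\Delta$. By (2),

$$\max_c p_u(c)\le\frac{e^{\Delta/(\ell-2)}}{\ell-1}=\Delta^{-1+o(1)}.$$

The experiment with these distributions therefore has $\mathbf E[D]\ge(1-\epsilon/2)\Theta_0$. Lemma 2.1 with $\delta=\epsilon/2$ gives $\Pr(D<\ell)\le e^{-\epsilon^2\Theta_0/16}$.

Since $D_v^-\ge1$, the extensions of $y$ contribute at most $\kappa(y)e^{-\epsilon^2\Theta_0/16}$ to $\Pr(\mathcal B_{v,t})$. Since $D_v^-\le q$, they have total probability at least $\kappa(y)/q$. Hence $\sum_y\kappa(y)\le q$, and the bound follows. □

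There are $n^2$ pairs $(v,t)$, and $q\le n$. The total failure probability is thus at most $1/n$ when $c\ge64/\epsilon^2$. This proves Theorem 1.1(a).

## 4 One sweep without triangles

We prove Theorem 1.1(b). The graph will detect which colours are still missing from $\mathcal N(v)$, and steer the remaining neighbours of $v$ towards them. The information travels around circuits of length five.

Let $h_k=q/2^{k+3}$, and let $k^*$ be least such that $h_{k^*}\le q/\ln^2q$. Put $m_k=\lceil4h_k\rceil$ for $k<k^*$, and $m_{k^*}=\lceil8h_{k^*}\ln q\rceil$. Then $\sum_{k\le k^*}m_k\le q+o(q)$.

We define ordered graphs $H_k$, each with a set of *outputs*. The graph $H_0$ consists of $\lceil9q/4\rceil$ isolated vertices, all outputs. For $0\le k\le k^*$, the graph $H_{k+1}$ has four parts, visited in this order:

(a) a copy $H$ of $H_k$;

(b) a set $A$ of $m_k$ vertices, joined to all outputs of $H$;

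(c) a second copy $H'$ of $H_k$, whose outputs are joined to all of $A$;

(d) a set $A'$ of $m_k$ vertices, joined to all outputs of $H'$.

The outputs of $H_{k+1}$ are those of $H$ together with $A'$. Finally, $G$ is $H_{k^*+1}$ followed by one vertex $v$ joined to all its outputs.

**Lemma 4.1** *$G$ is triangle-free, $\Delta\le7q$ and $n=O(q\ln^2q)$.*

**Proof:** By induction the outputs form an independent set. There are no edges between $H$ and $H'$, so each vertex of $A\cup A'$ has an independent neighbourhood in $H_{k+1}$. The same is true of $v$ in $G$. Hence no triangle is ever created.

Each $H_k$ has at most $13q/4+o(q)$ outputs. A vertex of $A$ thus has degree at most $13q/2+o(q)$, and gains no neighbours at later stages. An output is created with at most $13q/4+o(q)$ neighbours. It gains at most $2m_k$ at stage $k$, and possibly $v$, so its degree is at most $21q/4+o(q)$. Finally, $n=O(2^{k^*}q)$. □

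We will use the following observation. Suppose that $m\le4q$ pairwise non-adjacent vertices are visited consecutively, all with the same set $L$ of available colours. Their choices are independent, and a given colour of $L$ is missed with probability at most $\exp(-m/(|L|+\sqrt q))$. Let $L_0\subseteq L$. By the bounded differences inequality [18], they miss at most

$$|L_0|\exp\Big(-\frac{m}{|L|+\sqrt q}\Big)+q^{2/3}\tag{4}$$

colours of $L_0$, except with probability at most $\zeta=\exp(-q^{1/3}/2)$.

**Lemma 4.2** *Let $k\le k^*$, and let $B\subseteq Q$ have $|B|\le2h_k$. Sweep $H_k$ with the colours of $B$ made unavailable at its outputs. With probability at least $1-4^k\zeta$, at most $h_k$ colours outside $B$ are missing from the outputs.*

**Proof:** For $k=0$ use (4) and $e^{-9/4}<1/8$. Assume the statement for some $k<k^*$, and sweep $H_{k+1}$ with $|B|\le2h_{k+1}=h_k$. We use the induction hypothesis twice and (4) twice, so the failure probability is at most $(2\cdot4^k+2)\zeta\le4^{k+1}\zeta$.

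Let $L$ be the set of colours missing from the outputs of $H$. By induction $|L\setminus B|\le h_k$, so $|L|\le2h_k$. Every vertex of $A$ has available set $L$. Let $B'\subseteq L$ be the set of colours that $A$ uses.

Now $H'$ is swept with $B'$ unavailable at its outputs, and $|B'|\le2h_k$. Let $L'$ be the set of colours missing from its outputs. Then $B'\subseteq L'$, and $|L'|\le3h_k$ by induction. Every vertex of $A'$ has available set $L'\setminus B$, which contains $B'\setminus B$.

Consider a colour outside $B$ that is missing from the outputs of $H_{k+1}$. Either it lies in $L\setminus B$ and is missed by $A$, or it lies in $B'\setminus B$ and is missed by $A'$. Both sets have size at most $h_k$, and $q^{2/3}=o(h_k)$ uniformly in $k$. By (4), the number of such colours is at most

$$\big(e^{-2}+e^{-4/3}+o(1)\big)h_k\le h_k/2=h_{k+1}.$$

□

For $H_{k^*+1}$ we repeat this argument with $B=\emptyset$. Provided both copies of $H_{k^*}$ behave as in Lemma 4.2, the vertices of $A$ and $A'$ have at most $3h_{k^*}$ available colours. Each of these two sets then misses a given available colour with probability at most $\exp(-m_{k^*}/(4h_{k^*}))\le q^{-2}$. So every colour appears on $\mathcal N(v)$, except with probability at most $2/q+2\cdot4^{k^*}\zeta\le3/q$. This proves Theorem 1.1(b).

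## 5 Approximate balance of the dynamics

Sections 5 to 7 prove a local version of Theorem 1.2. Fix a vertex $v$ and a non-empty set $U\supseteq\mathcal N(v)$. Let $\lambda\le1$, let $N\ge\max\{|U|,\Delta,1/\lambda\}$ exceed a suitable absolute constant, and let $t\ge N^{61}$. Run either dynamics of Theorem 1.2 from any state, visiting only vertices of $U$. Let $\nu$ be the law of the final state.

Let $\Omega$ be the set of states that agree with the initial one outside $U$. Let $\mu$ be the law on $\Omega$ giving a state with $j$ coloured vertices probability proportional to $\lambda^j$. A visit resamples one vertex from its conditional law under $\mu$. Also $\min\mu\ge(q+1/\lambda)^{-|U|}\ge(2N)^{-N}$, so

$$\Lambda=\ln(1+1/\min\mu)\le N^2/4.$$

Write $x\to y$ if $y\in\Omega$ is obtained from $x\in\Omega$ by colouring one blank vertex. Define the *imbalance* of a law $\pi$ by

$$\mathcal D(\pi)=\sum_{x\to y}|\pi(y)-\lambda\pi(x)|.$$

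The next lemma is a version of local stationarity [17]. For random visits it holds at every sufficiently late fixed time.

**Lemma 5.1** $\mathcal D(\nu)\le N^{-12}$.

**Proof:** Consider random visits first. Let $P$ be the transition matrix and $\nu_t=\nu$ the law at time $t$. Since $P(x,x)\ge p=1/(2N)$, we can write $P=pI+(1-p)P'$ with $P'$ stochastic. Compare the binomial numbers of $P'$-steps made by times $t$ and $t+1$. With $Y$ distributed as $\mathrm{Bin}(t+1,p)$, this gives

$$\|\nu_t-\nu_{t+1}\|_1\le\mathbf E\Big|1-\frac{Y}{(t+1)p}\Big|\le(pt)^{-1/2}.$$

Put $f=1+\nu_t/\mu$ and $w(x,y)=\mu(x)P(x,y)$. As $w$ is symmetric and $0\le\ln f\le\Lambda$,

$$\sum_{x,y}w(x,y)(f(x)-f(y))\ln\frac{f(x)}{f(y)}=2\sum_x(\nu_t(x)-\nu_{t+1}(x))\ln f(x)\le\Lambda(pt)^{-1/2}.$$

Now $(\alpha-\beta)\ln(\alpha/\beta)\ge2(\alpha-\beta)^2/(\alpha+\beta)$ for positive $\alpha,\beta$, and $\sum_{x,y}w(x,y)(f(x)+f(y))=4$. By the Cauchy–Schwarz inequality,

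$$\Big(\sum_{x,y}w(x,y)|f(x)-f(y)|\Big)^2\le2\Lambda(pt)^{-1/2}\le N^{-28}.$$

If $x\to y$, then $|\nu(y)-\lambda\nu(x)|=\mu(y)|f(y)-f(x)|$ and $P(y,x)\ge1/(2N^2)$. Each such pair occurs twice in the last sum, so $\mathcal D(\nu)\le N^2N^{-14}$.

For sweeps, let $\pi_i$ be the law after $i$ visits, and put $\delta_i=\|\pi_i-\pi_{i-1}\|_1$. The chain rule for relative entropy and Pinsker's inequality give

$$\mathrm{KL}(\pi_{i-1}\|\mu)-\mathrm{KL}(\pi_i\|\mu)=\mathrm{KL}(\pi_{i-1}\|\pi_i)\ge\delta_i^2/2.$$

So $\sum_i\delta_i^2\le2\Lambda\le N^2$, and the $\delta_i$ from the first $t$ sweeps sum to at most $N\sqrt{tN}$.

Let $\pi$ be the law at the start of a sweep, and $\sigma$ the sum of the $\delta_i$ in that sweep. For the law just after the visit to $u$, pairs differing at $u$ contribute nothing to the imbalance. That law is within $\sigma$ of $\pi$, so these pairs contribute at most $q\sigma$ to $\mathcal D(\pi)$. Hence $\mathcal D(\pi)\le N^2\sigma$. Since $\mathcal D$ is convex, averaging over the sweeps gives $\mathcal D(\nu)\le N^{7/2}t^{-1/2}\le N^{-12}$. □

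## 6 Lower bounding the expected number of free colours

Assume (1). We may suppose $\Theta>1$, since otherwise the bounds we seek are trivial. Then $a+b\Delta\le q\le N$.

Call a colour *$r$-free* at $v$ if it is available at $v$, and available at no more than $r$ blank neighbours of $v$. Let $D^r_v$ be the number of $r$-free colours.

Fix a colour $c$. Let $I_c(x)$ be the set of neighbours of $v$ coloured $c$ in $x$, and let $x^0$ be the state obtained by making them blank. The states with a given $x^0$ form a *fibre*. Let $F$ be the set of neighbours of $v$ that are blank and have $c$ available in $x^0$. The fibre consists of one state $x_I$ for each independent set $I\subseteq F$, where $I_c(x_I)=I$. In $x_I$, the colour $c$ is $R$-free exactly when $I=\emptyset$ and $|F|\le R$.

Under $\mu$ a fibre carries the hard-core law. Under $\nu$ it need not, since the dynamics on $F$ may itself mix slowly. We therefore cut the fibre into pieces of polynomial weight.

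Build a binary tree in which the node $(J,H)$ represents the states $x_{J\cup S}$ with $S\subseteq H$ independent. The root is $(\emptyset,F)$. If $Z_H>N^8$, let $u$ be the first vertex of $H$ in some fixed order, and give the node the left and right children

$$(J,\ H\setminus\{u\})\qquad\text{and}\qquad(J\cup\{u\},\ H\setminus(\{u\}\cup\mathcal N(u))).$$

The leaves, which we call *cells*, partition the fibre. A cell is *thin* if it is not the root and has $Z_H<N^4$. Since $Z_H\le2Z_{H\setminus\{u\}}$, every left child has partition function greater than $N^8/2$. So thin cells are right children.

Define a measure $\tilde\nu$ on $\Omega$ by setting $\tilde\nu(x_{J\cup S})=\lambda^{|S|}\nu(x_J)$ on each cell $(J,H)$ of each fibre. On a cell it is a multiple of the hard-core law on $H$.

**Lemma 6.1** *We have $\|\nu-\tilde\nu\|_1\le N^{-4}$, and the thin cells have total $\tilde\nu$-measure at most $3N^{-3}$.*

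**Proof:** Write $e(x,y)=|\nu(y)-\lambda\nu(x)|$. In a cell $(J,H)$, let $S_i$ consist of the first $i$ elements of $S$. Then

$$|\nu(x_{J\cup S})-\lambda^{|S|}\nu(x_J)|\le\sum_{i=1}^{|S|}\lambda^{|S\setminus S_i|}\,e(x_{J\cup S_{i-1}},x_{J\cup S_i}).$$

When we sum over $S$, a given pair of states receives weight at most $Z_H\le N^8$. Thus $\|\nu-\tilde\nu\|_1\le N^8\mathcal D(\nu)\le N^{-4}$.

Let $C$ be a thin cell, obtained by splitting $(J,H)$ at $u$. Let $C^*$ be the cell reached from $(J,H)$ by always moving left. Its first coordinate is $J$, so $\tilde\nu(C^*)\ge N^8\nu(x_J)/2$. Therefore

$$\tilde\nu(C)\le N^4\nu(x_{J\cup\{u\}})\le2N^{-4}\tilde\nu(C^*)+N^4e(x_J,x_{J\cup\{u\}}).$$

The tree has depth at most $\Delta\le N$, so a cell serves as $C^*$ at most $N$ times. Different thin cells give different pairs in the last term. The total is at most $2N^{-3}(1+N^{-4})+N^{-8}\le3N^{-3}$. □

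Put $s=18\ln N$. Call two states $x,y$ *close* if, for some colour $c$, they lie in the same fibre and both $I_c(x)\setminus I_c(y)$ and $I_c(y)\setminus I_c(x)$ have size at most $s$. Taking $\phi=1$ in the next lemma bounds $\mathbf E_\nu[D_v^R]$. A different $\phi$ will give the tail bound.

**Lemma 6.2** *Let $\phi:\Omega\to[0,1]$ satisfy $\phi(y)\ge(1-\epsilon)\phi(x)$ whenever $x$ and $y$ are close. Then*
$$\mathbf E_\nu[\phi\cdot(\Theta-D_v^R)]\le7N^{-2}.$$

**Proof:** For a colour $c$ put

$$g_c=a\,\mathbf 1[c\text{ is }R\text{-free at }v]+b|I_c|,\qquad\psi_c=\phi\cdot(g_c-1+\epsilon).$$

Then $0\le g_c\le N$ and $-1\le\psi_c\le N$.

Take a cell $(J,H)$ that is not thin, and let $\mathbf E$ refer to its hard-core law. If the cell is the root, (1) says that $\mathbf E[g_c]\ge1$. Otherwise, (1) applied to $H$ gives

$$\mathbf E[g_c]\ge bM_H\ge1-a/Z_H\ge1-N^{-3}.$$

An independent set $S$ splits into two independent sets in $2^{|S|}$ ways, so $\sum_S(2\lambda)^{|S|}\le Z_H^2$. Hence $\mathbf E[2^{|S|}]\le N^8$ and $\Pr(|S|>s)\le N^{-4}$.

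Any two states of the cell with $|S|\le s$ are close. If $\phi^*$ is the largest value of $\phi$ on these states, then

$$\mathbf E[\phi g_c]\ge(1-\epsilon)\phi^*(1-2N^{-3}),\qquad\mathbf E[\phi]\le\phi^*+N^{-4}.$$

So $\mathbf E[\psi_c]\ge-2N^{-3}-N^{-4}$. Summing over all cells and using both parts of Lemma 6.1,

$$\mathbf E_\nu[\psi_c]\ge-(2N^{-3}+N^{-4})(1+N^{-4})-3N^{-3}-N\cdot N^{-4}\ge-7N^{-3}.$$

Finally, $\sum_c|I_c|\le\Delta$ implies $\sum_c\psi_c\le a\phi\cdot(D_v^R-\Theta)$. The lemma follows because $q\le N$ and $a\ge1$. □

## 7 Concentration

Changing one colour class changes the set of blank vertices, and this may stop many other colours from being $R$-free. We absorb the effect by letting the threshold move.

**Lemma 7.1** *With $\nu$-probability at least $1-8N^{-2}$, we have $D_v^{r(N)}\ge\Theta-4\epsilon^{-1}\ln N$.*

**Proof:** Let $k=\lceil3\epsilon^{-1}\ln N\rceil\le4\epsilon^{-1}\ln N$ and $r_j=R+(k-j)s$, so that $r_0\le r(N)$. Let $\theta(x)$ be the least $j\in\{0,\dots,k-1\}$ such that

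$$D_v^{r_j}(x)\le\Theta-k+j,$$

and let $\theta(x)=k$ if there is none.

Suppose that $x$ and $y$ are close by way of the colour $c$. Every other colour is available at the same vertices in both states, and at most $s$ vertices are blank in $x$ but not in $y$. So a colour other than $c$ that is $r_{j+1}$-free in $y$ is $r_j$-free in $x$. Thus $D_v^{r_{j+1}}(y)\le D_v^{r_j}(x)+1$, and $\theta(y)\le\theta(x)+1$. We may therefore apply Lemma 6.2 to $\phi=(1-\epsilon)^\theta$.

If $\theta<k$, then $\Theta-D_v^R\ge\Theta-D_v^{r_\theta}\ge1$. If $\theta=k$, then $\phi\le N^{-3}$ and $\Theta-D_v^R\ge-N$. Hence

$$\nu(\theta=0)-N^{-2}\le\mathbf E_\nu[\phi\cdot(\Theta-D_v^R)]\le7N^{-2}.$$

When $\theta>0$ we have $D_v^{r(N)}\ge D_v^{r_0}>\Theta-k$. □

Theorem 1.2 follows by taking $U=V$ and $N=n$, and summing over $v$.

## 8 Completing the colouring

We prove Theorem 1.3. Let $r=r(N)$, where $N=\Delta^2$ in part (a) and $N=n$ in part (b). Call $v$ *poor* if $D_v^r<10r$. Since $\Theta\ge11r$ and $r\ge4\epsilon^{-1}\ln N$, Lemma 7.1 shows that $v$ is poor after the burn-in with probability at most $8N^{-2}$. Isolated vertices are never poor, since $q\ge\Theta$.

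For part (a) we follow the two-phase scheme of [19, 6]. To *repair* $v$, make $N^{61}$ visits to uniformly random vertices of $\mathcal N(v)$. Begin with all vertices blank, and place them all on a stack. Repeatedly pop a vertex and test it. If it is poor, repair it and push, in a fixed order, all vertices within distance three of it, including itself. There are at most $\Delta^3$ of these.

Whether a vertex is poor depends only on the colours within distance two of it. So every poor vertex is on the stack, and none remains when the stack is empty.

The next proof is the charge argument of the algorithmic local lemma [1]. The point is that, by reversibility, the charge of a repair equals the probability that a burn-in fails from the worst start.

**Lemma 8.1** *The expected number of repairs is $O(n)$.*

**Proof:** Let $\mu$ now be the law of section 5 for $U=V$. The transition matrix $T_v$ of a repair is reversible with respect to $\mu$. For every state $y$, Lemma 7.1 with $U=\mathcal N(v)$ and initial state $y$ gives

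$$\sum_{x:\ v\text{ poor in }x}\mu(x)T_v(x,y)=\mu(y)\sum_{x:\ v\text{ poor in }x}T_v(y,x)\le8\Delta^{-4}\mu(y).\tag{5}$$

The initial point mass is at most $(1+q)^n\mu$ pointwise. Applying (5) repeatedly, the probability that the first $m$ repairs are made at a given sequence of vertices is at most $(1+q)^n(8\Delta^{-4})^m$.

This sequence is determined by which tests lead to repairs, and the $m$th repair comes within the first $n+m\Delta^3$ tests. So the number of possible sequences is at most

$$\binom{n+m\Delta^3}{m}\le\Delta^{3m}(1+\Delta^{-3})^{n+m\Delta^3}\le e^n(e\Delta^3)^m.$$

The probability of at least $m$ repairs is therefore at most $(e(1+q))^n(8e/\Delta)^m\le\Delta^{2n-m/2}$, for large $\Delta$. □

Now suppose that no vertex is poor. Give each blank vertex $v$ a list $L_v$ of $\ell=\lceil10r\rceil$ colours that are $r$-free at $v$. We finish as in Reed [22], choosing independently and uniformly from the lists.

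There is a bad event for each edge $uv$ between blank vertices and each $c\in L_u\cap L_v$, namely that both ends choose $c$. It has probability $\ell^{-2}$, and shares a variable with at most $2\ell r$ bad events, counting itself. Since $e\ell^{-2}\cdot2\ell r<1$, the Moser–Tardos algorithm [20] avoids all of them. Its expected number of resamplings is at most the number of events. This proves part (a).

For part (b), with probability at least $1-8/n$ no vertex is poor after the burn-in. Choose the lists $L_v$ as above, for the analysis only. During the final pass, let $Y_v$ count the neighbours of a blank vertex $v$ that receive a colour from $L_v$. Stop as soon as some $Y_v\ge\ell/2$. Until then every blank vertex has more than $\ell/2$ available colours.

Suppose $n_{uv}$ colours of $L_v$ are available at the blank neighbour $u$ when the pass begins. Whatever has happened earlier, $u$ adds to $Y_v$ with probability at most $2n_{uv}/\ell$. As $\sum_un_{uv}\le\ell r$, we obtain $\mathbf E[e^{Y_v}]\le e^{2(e-1)r}\le e^{4r}$. Hence

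$$\Pr(Y_v\ge\ell/2)\le e^{-r}\le n^{-2}.$$

Summing over $v$ completes the proof of Theorem 1.3.

## 9 Graphs with few triangles or small cliques

It remains to verify (1) in the cases of Corollary 1.4. Calculations of this kind are familiar from [2, 3, 5, 23], and we include them to fix the constants. If $q>\Delta$ we colour greedily, so we continue to assume $q\le\Delta$.

**Lemma 9.1** *Suppose every edge lies in fewer than $d$ triangles, where $d$ is a positive integer, and put $K=\Delta/((1-\epsilon)^2q)$. Then (1) holds with $\lambda=\epsilon/d$, $R=(1+K)/\lambda$, and values of $a,b$ for which $\Theta=(1-\epsilon)qe^{-K}$.*

**Proof:** Take $a=e^K/(1+K)$ and $b=1/((1-\epsilon)(1+K))$, which give the stated $\Theta$. For $F\subseteq\mathcal N(v)$ put $y=\lambda|F|$, so that $Z_F\le e^y$.

Each vertex of $F$ has at most $d-1$ neighbours in $F$. Under the hard-core law it is therefore occupied with probability at least $\lambda(1+\lambda)^{-d}\ge(1-\epsilon)\lambda$. Thus $bM_F\ge y/(1+K)$, which exceeds 1 if $|F|>R$. If $|F|\le R$, the left side of (1) is at least $(e^{K-y}+y)/(1+K)\ge1$. □

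Let $f=\Delta/d$, and suppose $q\ge\Delta/((1-\epsilon)^3\ln f)$. Then $K\le(1-\epsilon)\ln f$, so $\Theta\ge df^\epsilon/\ln f$. On the other hand $r(\Delta^2)=O(\epsilon^{-1}d\ln^2f)$. Theorem 1.3(a) applies when $f$ is large, and (i) follows on rescaling $\epsilon$.

The case $d=1$ is that of triangle-free graphs. Here Theorem 1.3(b) also applies if $\Delta\ge(\ln n)^{3/\epsilon}$ and $n$ is large. So for these graphs the plain dynamics, followed by one greedy pass, attains Molloy's bound [19].

For (ii) and (iii) take $\lambda=1$, $\epsilon=1/100$ and $a=R=\Delta^{0.49}$. Put $\sigma=\sqrt{\ln\omega/\ln\Delta}$, noting that $q\le\Delta$ forces $\sigma\le1/4$ in case (iii).

**Lemma 9.2** *For large $\Delta$, (1) holds with $b=3.9\ln(4\chi)/\ln\Delta$ in case (ii), and with $b=3.9\sigma$ in case (iii).*

**Proof:** Write $Z=Z_F$ and $M=M_F$. If $Z\le a$, then $|F|\le Z\le R$ and the first term of (1) suffices. So assume $\ln Z\ge0.49\ln\Delta$. We must show that $1/M\le b$. A uniformly random independent set in $F$ has entropy $\ln Z$, so subadditivity and concavity give

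$$\ln Z\le M\ln(e|F|/M).\tag{6}$$

In case (ii), $Z\ge2^{|F|/\chi}$. Putting $y=(\ln Z)/M$ in (6), we find $y\le\ln(4\chi y)\le\ln(4\chi)+y/e$. Hence $y\le1.6\ln(4\chi)$ and $1/M=y/\ln Z\le b$.

In case (iii), let $j=\lfloor\ln|F|/(2\ln\omega)\rfloor$. The set $F$ contains no clique of size $\omega$. By the Erdős–Szekeres bound, any $\omega^j$ of its vertices contain an independent set of size $j$. Double counting gives

$$Z\ge\binom{|F|}{j}\Big/\binom{\omega^j}{j}\ge\big(|F|/\omega^j\big)^j\ge\omega^{j^2}.$$

Therefore $\ln|F|\le2(j+1)\ln\omega\le2\sqrt{\ln Z\ln\omega}+2\ln\omega$. By (6), $\ln Z\le M\ln|F|+1$, and so

$$\frac1M\le\frac{2\sqrt{\ln Z\ln\omega}+2\ln\omega}{\ln Z-1}\le(1+o(1))\Big(\frac{2\sigma}{0.7}+\frac{2\sigma^2}{0.49}\Big)\le3.9\sigma.$$

□

In both cases $q\ge40b\Delta/39$ and $b\ge1/\ln\Delta$. Thus $\Theta\ge\Delta^{0.51}/(100\ln\Delta)$, which exceeds $11r(\Delta^2)$ for large $\Delta$. Theorem 1.3(a) now gives (ii) and (iii).

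## References

[1] D. Achlioptas, F. Iliopoulos and A. Sinclair, Beyond the Lovász Local Lemma: point to set correlations and their algorithmic applications, *Proceedings of the 60th Annual IEEE Symposium on Foundations of Computer Science* (2019).

[2] N. Alon, Independence numbers of locally sparse graphs and a Ramsey type problem, *Random Structures and Algorithms* 9 (1996), 271–278.

[3] N. Bansal, A. Gupta and G. Guruganesh, On the Lovász theta function for independent sets in sparse graphs, arXiv:1504.04767.

[4] M. Bonamy, T. Kelly, P. Nelson and L. Postle, Bounding χ by a fraction of Δ for graphs without large cliques, *Journal of Combinatorial Theory, Series B* 157 (2022), 263–282.

[5] E. Davies, R.J. Kang, F. Pirot and J.-S. Sereni, Graph structure via local occupancy, arXiv:2003.14361.

[6] E. Davies, R.J. Kang, F. Pirot and J.-S. Sereni, An algorithmic framework for colouring locally sparse graphs, arXiv:2004.07151.

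[7] E. Davies and B. Tan, Large independent sets via neighborhood block dynamics, Glauber dynamics, and local occupancy, arXiv:2611.02483.

[8] A.A. Diwan, S. Kenkre and S. Vishwanathan, Circumference, chromatic number and online coloring, arXiv:0809.1710.

[9] D. Dubhashi and D. Ranjan, Balls and bins: a study in negative dependence, *Random Structures and Algorithms* 13 (1998), 99–124.

[10] M. Dyer and A. Frieze, Randomly colouring graphs with lower bounds on girth and maximum degree, *Random Structures and Algorithms* 23 (2003), 167–179.

[11] A. Galanis, D. Štefankovič and E. Vigoda, Inapproximability for antiferromagnetic spin systems in the tree nonuniqueness region, *Journal of the ACM* 62 (2015).

[12] T.P. Hayes, Local uniformity properties for Glauber dynamics on graph colorings, *Random Structures and Algorithms* 43 (2013), 139–180.

[13] T.P. Hayes and E. Vigoda, Coupling with the stationary distribution and improved sampling for colorings and independent sets, *Annals of Applied Probability* 16 (2006), 1297–1318.

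[14] E. Hurley and F. Pirot, Colouring locally sparse graphs with the first moment method, arXiv:2109.15215.

[15] V. Jain, C. Mizgerd and E. Vigoda, Sampling colorings close to the maximum degree: non-Markovian coupling and local uniformity, arXiv:2604.11938.

[16] J.H. Kim, On Brooks' theorem for sparse graphs, *Combinatorics, Probability and Computing* 4 (1995), 97–132.

[17] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D.X. Wu, Locally stationary distributions: a framework for analyzing slow-mixing Markov chains, arXiv:2405.20849.

[18] C. McDiarmid, On the method of bounded differences, *Surveys in Combinatorics*, Cambridge University Press, 1989, 148–188.

[19] M. Molloy, The list chromatic number of graphs with small clique number, *Journal of Combinatorial Theory, Series B* 134 (2019), 264–284.

[20] R.A. Moser and G. Tardos, A constructive proof of the general Lovász Local Lemma, *Journal of the ACM* 57 (2010).

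[21] OpenAI, Correspondence coloring graphs with a forbidden clique, preprint, github.com/openai/math, 2026.

[22] B. Reed, The list colouring constants, *Journal of Graph Theory* 31 (1999), 149–153.

[23] J.B. Shearer, On the independence number of sparse graphs, *Random Structures and Algorithms* 7 (1995), 269–271.

[24] The Glauber dynamics mixes rapidly on (Δ+2)-colorings, preprint, arXiv:2612.51126.
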